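# A Short Proof of the Sample Bound for Identifying Time Delay Boolean Networks from Noise-Free Random Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in the inference of genetic networks is how many observations determine the network. Chueh and Lu showed that a time delay Boolean network with $n$ nodes and indegree at most $K$ is identified, with probability at least $1-n^{-\alpha}$, by $O(2^{2K+1}(2K+\alpha)\log n)$ state transition pairs. In their setting the pairs are independent and noise-free, the inputs are uniform, and an undetermined output is on or off with equal probability. This study proves their theorem, with smaller explicit constants, by one union bound over the cells of the count tables. The proof needs no uniqueness lemma and no distinction between the similarity and prerequisite relationships. A separate short argument improves the bound to $O(2^K(K+\alpha)\log n)$ in the same setting.

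## Introduction

Boolean networks have served as models of gene regulation since the work of Kauffman [1]. A network of $n$ genes has $2^n$ states, so an experiment can observe very few of its transitions. Akutsu, Miyano and Kuhara [2] showed that $O(\log n)$ random transitions nevertheless determine the network when the indegree is bounded. Identification has also been studied for gene disruption experiments [3] and for probabilistic Boolean networks [4].

Chueh and Lu [5] introduced time delay Boolean networks, in which a Boolean function may permit the expression of a gene without forcing it. Their main theorem extends the logarithmic bound to this model. The extension has a difficulty of its own: a wrong rule that is more permissive than the true one is never contradicted by the data.

The proof in [5], which is the only one we know, follows the plan of [2] and has three stages. The first shows that the network is unique once every assignment to every $2K$ genes has appeared with all of its possible outputs. This stage refers to [3] for the similarity relationship and treats the prerequisite relationship separately, with details for $K=1$ and $K=2$. The second stage estimates the chance of missing an output by summing over the number of times an assignment occurs. The third is a union bound.

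Another approach comes from learning theory. Valiant [6] learns a formula in conjunctive normal form by keeping every short clause that no positive example violates. Feng, Yang, Yu and Zhang [7, Proposition 2.2] note that, given uniformly random solutions, this algorithm is exact after logarithmically many samples if each local pattern has probability either zero or bounded below.

In this study, we apply Valiant's elimination rule, analyzed as in [7], to the count tables of [5]. The rule keeps all the restrictions that the data suggest, so a more permissive candidate does no harm and two networks never have to be compared. The first stage of the earlier proof disappears, and the second becomes a product of two probabilities. The union bound remains, as in [2,5]. The contribution is this shorter route to the theorem, and no result of the papers above is assumed.

### The Structure of Time Delay Boolean Network

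We recall the model of [5]. Throughout, $n\ge2$, $1\le K\le n$ and $\alpha>0$. A state of the genes $v_1,\dots,v_n$ is a vector $x\in\{0,1\}^n$, and $x_T$ is its restriction to a set $T$ of genes.

Each gene $v_i$ has a Boolean function $f_i(x)$ that depends only on $x_{S_i}$, where $|S_i|\le K$. After adding unused genes, we take $|S_i|=K$. The function is either similar to the gene ($f_i\sim v_i$), a prerequisite for it ($f_i\prec v_i$), or a prerequisite for its dual ($f_i\prec\bar v_i$). Table 1 gives the set $A_i(x)$ of values that $v_i$ can take one step after the state $x$. This set depends only on $x_{S_i}$.

**Table 1. The set $A_i(x)$ of possible outputs.**

| Relationship | $f_i(x)=0$ | $f_i(x)=1$ |
|---|---|---|
| $f_i\sim v_i$ | $\{0\}$ | $\{1\}$ |
| $f_i\prec v_i$ | $\{0\}$ | $\{0,1\}$ |
| $f_i\prec\bar v_i$ | $\{1\}$ | $\{0,1\}$ |

Identifying the network is the same as finding the maps $A_1,\dots,A_n$. If $A_i$ is not constant, its two values determine the row of Table 1. The column containing $A_i(x)$ then gives $f_i(x)$, and the true input genes are those on which $f_i$ depends. If $A_i$ is constant, the gene has no true inputs and is always off, always on, or always free. Descriptions that give the same constant are the same rule.

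The data are $m$ independent input/output pairs $(X,Y)$ observed without error. The input $X$ is uniform on $\{0,1\}^n$. Given $X=x$, the output $Y_i$ is uniform on $A_i(x)$. This last convention is the one used in [5], both in the proof of Proposition 2 and in the simulation. We do not need the outputs of different genes to be conditionally independent.

## Methods

### Identification Algorithm

For each gene $v_i$ and each set $T$ of $K$ genes, form a $2\times2^K$ count table as in [5]. Its cell $(a,b)$ counts the pairs with $X_T=a$ and $Y_i=b$. A cell is *empty* if its count is zero and *occupied* otherwise.

**Elimination rule.** Declare that $b\notin A_i(x)$ if, for some $T$, the cell $(x_T,b)$ in the table of $v_i$ and $T$ is empty. Otherwise declare that $b\in A_i(x)$.

## Results and Discussion

### Theoretical Results

We begin with the main theorem of [5], in explicit form.

**Theorem 1.** *Consider a time delay Boolean network with $n$ nodes and indegree at most $K$, sampled as above. If*

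$$m\ \ge\ 2^{2K+1}\big((K+1+\alpha)\ln n+\ln4\big),\tag{1}$$

*then the elimination rule identifies the network with probability at least $1-n^{-\alpha}$. In particular, $O(2^{2K+1}(2K+\alpha)\log n)$ pairs suffice.*

(Proof) If $b\notin A_i(x)$, then the cell $(x_{S_i},b)$ in the table of $v_i$ and $S_i$ is necessarily empty, and the declaration is correct. An error therefore requires an empty cell $(x_T,b)$, in a table of some gene $v_i$, with $b\in A_i(x)$.

Fix any cell of this form and one such $x$. A random input agrees with $x$ on $T\cup S_i$ with probability at least $2^{-2K}$. When it does, $A_i(X)=A_i(x)$, so with probability at least $1/2$ we have $Y_i=b$ and the pair falls in the cell. Hence the cell stays empty with probability at most $(1-2^{-2K-1})^m\le e^{-m/2^{2K+1}}$.

The tables have $n\binom nK2^{K+1}\le4n^{K+1}$ cells in total, since $2^{K+1}\le4\,K!$. By (1), the probability of any error is at most

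$$4n^{K+1}e^{-m/2^{2K+1}}\le n^{-\alpha}.\qquad\blacksquare$$

This is the whole proof. For comparison, the explicit threshold obtained in [5] is

$$2^{2K+1}\big((2K+\alpha)\ln n+(2K+1)\ln2\big),$$

which exceeds the right side of (1) for every $K\ge1$.

Chueh and Lu also show that logarithmically many pairs are necessary. For completeness we include this bound, using the counting idea of [2,5].

**Theorem 2.** *Suppose that a procedure identifies every time delay Boolean network with $n$ nodes and indegree at most $K$ from $m$ pairs, with probability at least $\gamma>0$. The inputs may be uniformly random or chosen by the procedure. Then*

$$m\ \ge\ \tfrac13\big(2^K+K\log_2n\big)-\log_2(1/\gamma).$$

(Proof) Let $v_2,\dots,v_n$ be always off, and let $f\sim v_1$, where $f$ ranges over $N$ distinct functions. Once all random choices are fixed, the answer is determined by the $m$ output bits of $v_1$. It is therefore correct for at most $2^m$ of the functions, and averaging gives $\gamma N\le2^m$.

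Put $M=m+\log_2(1/\gamma)$. Taking all functions of the first $K$ genes gives $M\ge2^K$. Taking all conjunctions of $K$ genes gives

$$M\ge\log_2\binom nK\ge K\log_2n-K\log_2K\ge K\log_2n-2^K.$$

Add twice the first inequality to the second. $\blacksquare$

### A Sharper Bound

The next result is not needed for Theorem 1. It shows that a different reading of the same tables reduces the factor $2^{2K+1}$ to $2^{K+2}$.

**Sparsest table rule.** For each gene $v_i$, choose a set $T$ whose table has the fewest occupied cells, breaking ties arbitrarily. Declare that $b\in A_i(x)$ exactly when the cell $(x_T,b)$ of that table is occupied.

For fixed $K$, this rule returns a table for every gene in total time $O(mn^{K+1})$. Its analysis borrows two ideas. The first is the standard bound on the support of a low-degree polynomial on the cube (see [8]), which we reprove. The second is to follow an integer whose expectation shrinks geometrically with each sample. Bshouty and Costa [9] used this device, with components of bipartite graphs, to learn deterministic functions of $K$ variables from $O(K2^K\log n)$ queries.

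**Theorem 3.** *In the setting of Theorem 1, the sparsest table rule identifies the network with probability at least $1-n^{-\alpha}$ whenever*

$$m\ \ge\ 2^{K+2}\big((K+1+\alpha)\ln n+\ln5\big).$$

(Proof) Fix $i$ and $T$, and let $R=\{(x,b):b\in A_i(x)\}$. Regard the cell $(a,b)$ as the set of points $(x,b)$ with $x_T=a$. For $B\subseteq\{0,1\}^{n+1}$ write $\|B\|=|B|/2^{n-K}$, so that each cell has size 1. Since $R$ is a union of cells of the table of $S_i$, its size $r=\|R\|$ is an integer, and $r\le2^{K+1}$. Let $H_t$ be the union of the cells of the table of $T$ that are occupied after $t$ pairs.

We first show that

$$H_t\ne R\quad\Longrightarrow\quad\|R\,\triangle\,H_t\|\ge1.\tag{2}$$

The indicator of each set depends on at most $K+1$ coordinates. Their difference is thus a nonzero multilinear polynomial of some degree $d\le K+1$. Choose one of its monomials of degree $d$. Every assignment to the other $n+1-d$ variables leaves the coefficient of this monomial unchanged, and so extends to a point of the cube where the polynomial is nonzero. This gives at least $2^{n-K}$ points of $R\,\triangle\,H_t$, which proves (2).

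Define $D_t=0$ if $H_t=R$ or $\|H_t\|>r$, and $D_t=r+1-\|H_t\|$ otherwise. Every sampled point $(X,Y_i)$ lies in $R$, so once $D_t$ is zero it stays zero. If $D_t>0$, then (2) gives

$$2\|R\setminus H_t\|=\|R\,\triangle\,H_t\|+r-\|H_t\|\ge D_t.$$

Each point of $R$ is sampled with probability at least $2^{-n-1}$. Given the first $t$ pairs, the next one therefore occupies a new cell with probability at least

$$\tfrac12D_t\cdot2^{n-K}\cdot2^{-n-1}=2^{-K-2}D_t.$$

In that event $D_{t+1}\le D_t-1$, and otherwise $D_{t+1}=D_t$. Hence $E[D_{t+1}]\le(1-2^{-K-2})E[D_t]$, and

$$P(D_m>0)\le E[D_m]\le(2^{K+1}+1)\,e^{-m/2^{K+2}}.$$

Sum over the $n\binom nK$ choices of $i$ and $T$, and use $2^{K+1}+1\le5\,K!$. With probability at least $1-5n^{K+1}e^{-m/2^{K+2}}\ge1-n^{-\alpha}$, every $D_m$ is zero.

In that case each table of $v_i$ either has $H_m=R$ or has more than $r$ occupied cells. The table of $S_i$ satisfies $H_m\subseteq R$, so it is of the first kind and has exactly $r$ occupied cells. Every sparsest table therefore has $H_m=R$. $\blacksquare$

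The factor $2^K$ cannot be removed for uniform inputs. Compare the network whose genes are always off with the one obtained from it by setting $(v_1\text{ and }\cdots\text{ and }v_K)\sim v_1$. On the same random inputs they produce identical data with probability $(1-2^{-K})^m\ge e^{-m/(2^K-1)}$, and the two error probabilities of any procedure sum to at least this number. Error at most $n^{-\alpha}$ on both networks thus requires

$$m\ge(2^K-1)(\alpha\ln n-\ln2).$$

So Theorem 3 is optimal up to an absolute constant when $\alpha\ge K$ and $n\ge3$.

### Example

Take $n=3$, $K=2$ and the rule $(v_1\text{ and }v_3)\prec v_2$ from Figure 2 of [5]. Suppose that every cell that can be occupied has been occupied. The empty cells for $v_2$ then exclude the output 1 in the following states:

- for $T=\{v_1,v_2\}$, the states with $x_1=0$;
- for $T=\{v_2,v_3\}$, the states with $x_3=0$;
- for $T=\{v_1,v_3\}$, the states with $x_1=0$ or $x_3=0$.

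The first two tables suggest the weaker rules $v_1\prec v_2$ and $v_3\prec v_2$, which no further data can contradict. The elimination rule does not need to reject them. It imposes all three restrictions, and the result is the true rule.

### Conclusions

The sample bound of Chueh and Lu follows from two facts. Every impossible output is witnessed by a cell that must stay empty, and every cell that can be occupied has probability at least $2^{-2K-1}$. Choosing the sparsest table improves the bound to $O(2^K(K+\alpha)\log n)$.

The proof of Theorem 1 uses the output distribution only through the lower bound $1/2$. If each possible output instead has conditional probability at least $\theta>0$, the same proof applies with $4^K/\theta$ in place of $2^{2K+1}$. Like the sample bounds of [5], these results concern noise-free data, since a misclassified observation can occupy a cell that should be empty.
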